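# Beyond the known diagram: Probabilities of Graph-Free Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical identification takes the causal diagram as given. We ask how often it can be done without one. Call an effect *graph-free identifiable* if all faithful models of the observational distribution give it the same value, whatever their diagrams, causal orders and latent variables. Here the observed variables have a common finite number of states, and faithfulness refers to all equality constraints.

We compute the limiting probability of this event in the random model of Plečko, Bradač, Bucić and Bareinboim. There are $n$ variables, the treatment is random, and the outcome comes last. Directed edges have probability $p\to p_0<1$ with $np/\ln n\to\infty$, and bidirected edges have probability $q\sim c/n$. There are three phases. If $c<1$ and $ce^{1-c}\le 1-p_0$, almost every identifiable effect is graph-free identifiable, including effects beyond the back-door. For the remaining $c<1$, an explicit fraction strictly between zero and one is. For $c>1$ almost none is, although identification from a known diagram retains positive probability.

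We also compute the limit when only conditional independences may be used. It is strictly smaller for every $c<1$, and only back-door effects contribute to it. The same results hold for uniformly random DAGs, where the first threshold is $c\approx0.232$.

## 1. Introduction

Given a causal diagram, complete algorithms decide whether a causal effect can be computed from observational data (Tian and Pearl, 2002a; Shpitser and Pearl, 2006). They identify effects that no covariate adjustment can recover, the front-door setting being the best-known example (Pearl, 2000). Their practical value has long been disputed (Imbens, 2020). One doubt is whether diagrams that need such methods are common. Another is how an analyst could know that the required edges are missing.

Plečko et al. (2025) study the first doubt by sampling the diagram at random and computing the probability that a strategy identifies the effect. All their strategies receive correct graphical information as input. They set aside the question of where it comes from, and they caution that their results do not show that the diagram can be dispensed with.

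This manuscript studies the second doubt in the same model. A diagram imposes conditional independences on the observational distribution, as well as further equalities called Verma constraints (Richardson et al., 2023). We ask how often these constraints determine the effect when every other diagram is allowed as a competing explanation. For finite-state variables, $q\sim c/n$, $p\to p_0<1$ and $np/\ln n\to\infty$, our contributions are as follows.

(i) We compute the limiting probability of graph-free identification, except at the point $(c,p_0)=(1,0)$ (Thm. 3). It matches that of complete identification up to the threshold $ce^{1-c}=1-p_0$, and vanishes beyond $c=1$ (Cor. 1).

(ii) We compute the corresponding limit for conditional independences alone (Thm. 3). The difference between the two limits consists of effects with no back-door set (Cor. 1).

(iii) For $c>1$, we show that knowing the sampling model and the causal order does not help a rule based on equality constraints to recognize identifiable effects (Thm. 4).

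(iv) We extend these results to uniformly random DAGs (Thm. 5).

The mechanism is nonlocal. A large confounded component elsewhere in the diagram can make confounding of the treatment impossible to rule out, even if the treatment has no bidirected edge.

Identification from conditional independences is well developed (Zhang, 2008; Entner et al., 2013; Jaber et al., 2019). Shah et al. (2023) go beyond Markov equivalence when the treatment's children are known. The closest use of Verma constraints is by Bhattacharya and Nabi (2022), who verify front-door assumptions given a designated mediator and an anchor known not to be caused by the treatment. On the probabilistic side, Katz et al. (2019), Schmid and Sly (2022) and Jahn et al. (2025) study the sizes of Markov equivalence classes of random graphs. These works do not determine the probability that an effect is fixed by the equality constraints. Our algebraic arguments build on Evans (2018).

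All results concern the population distribution. We make no claim about sample size or computational efficiency.

### 1.1 Organization of the Manuscript

Sec. 2 recalls the results we use. Sec. 3 defines graph-free identification and gives graphical conditions for its success and failure. Sec. 4 shows that these conditions decide almost every random instance. Sec. 5 treats uniform DAGs, and Sec. 6 concludes.

## 2. Prior Art

A *diagram* $\mathcal G$ is an acyclic directed mixed graph on $V=[n]=\{1,\dots,n\}$. Every variable takes values in $\{0,\dots,\ell-1\}$, where $\ell\ge2$. A nonempty set is *connected* if the bidirected edges inside it connect it. Maximal connected sets are *C-components*. For $S\subseteq V$, let $\mathrm{pa}(S)$ be the set of vertices with a child in $S$, and put
$$\mathrm{fam}(S)=S\cup \mathrm{pa}(S),\qquad \mathrm{sink}(S)=S\setminus \mathrm{pa}(S).$$
The ancestor set $\mathrm{an}(S)$ includes $S$. Primes refer to a second diagram $\mathcal G'$. Throughout, $X\neq Y$ are the treatment and the outcome, and $C$ is the C-component of $X$.

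**Definition 1 (Model)** A model of $\mathcal G$ consists of independent latent variables $U_K$, one for each bidirected clique $K$, and kernels $\kappa_w(v_w\mid v_{\mathrm{pa}(w)},(u_K)_{K\ni w})$. Its *C-factors* are
$$Q[S](v)=\mathbb E\prod_{w\in S}\kappa_w .$$
The observational distribution is $P=Q[V]$, and the distribution under $do(X=v_X)$ is $Q[V\setminus X]$. □

Latent variables of bounded cardinality generate all observational distributions of $\mathcal G$ (Zhang et al., 2022). Fix sufficiently large cardinalities, and let $\Theta(\mathcal G)$ be the resulting parameter space, a product of simplices. "Almost every model" refers to Lebesgue measure on $\Theta(\mathcal G)$.

### 2.1 Identification

The effect $P(y\mid do(x))$ is *identifiable* (ID) if any two models of $\mathcal G$ with the same positive $P$ agree on it.

**Proposition 1 (C-factor Rules (Tian and Pearl, 2002a,b))** In a model with $P>0$:

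(a) $Q[S]$ depends only on $v_{\mathrm{fam}(S)}$.

(b) If $w\in\mathrm{sink}(S)$, then $Q[S\setminus w]=\sum_{v_w}Q[S]$.

(c) If $S_j$ are the C-components of $\mathcal G[S]$, then $Q[S]=\prod_jQ[S_j]$ and
$$Q[S_j]=\prod_{w\in S_j}Q[S^{\le w}]/Q[S^{<w}],$$
where $S^{\le w}$ and $S^{<w}$ are initial segments of $S$ in a topological order. □

If $X$ has no child in $C$, these rules identify the effect:
$$Q[V\setminus X]=P/g,\qquad g=Q[C]\Big/\sum_{v_X}Q[C]. \tag{1}$$

### 2.2 Constraints on the Observational Distribution

**Proposition 2 (Separation (Richardson, 2003))** Let $A=\mathrm{an}(\{a,b\}\cup Z)$. Join two vertices of $A$ when both lie in $\mathrm{fam}(S)$ for some connected $S\subseteq A$. Then $Z$ d-separates $a$ and $b$ if and only if it separates them in this undirected graph. □

Let $I(\mathcal G)$ be the ideal of real polynomials in the probabilities $P(v)$ that vanish in every model of $\mathcal G$. These are its *equality constraints*. The ideal is prime, because $P$ is a polynomial function on $\Theta(\mathcal G)$. Two diagrams are *equivalent* if their ideals are equal.

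The expressions produced by Prop. 1 are rational functions defined at every positive $P$. Suppose an identity between them holds in all models of $\mathcal G$ with $P>0$. Clearing denominators and multiplying by $\prod_vP(v)$ gives a member of $I(\mathcal G)$. The identity therefore holds at every positive $P$ satisfying $I(\mathcal G)$. We call this *transfer*.

Let $\mathcal A(\mathcal G)$ consist of the sets $A$ with
$$\mathrm{sink}(S)\subseteq A\subseteq\mathrm{fam}(S)$$
for some connected $S$, called a *witness* of $A$. These are the parameterizing sets of Evans (2018, Def. 3.4 and Prop. 3.6).

**Proposition 3 (Dimension (Evans, 2018))** The variety defined by $I(\mathcal G)$ has the dimension of the nested Markov model, namely $\sum_{A\in\mathcal A(\mathcal G)}(\ell-1)^{|A|}$. □

## 3. Identification without a Diagram

Every distribution is compatible with a fully confounded diagram, so some form of faithfulness is needed.

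**Definition 2 (Faithfulness)** A model of $\mathcal G$ with $P>0$ is *faithful* if $I(\mathcal G')\subseteq I(\mathcal G)$ for every diagram $\mathcal G'$ whose equality constraints $P$ satisfies. It is *CI-faithful* if its conditional independences are exactly the d-separations of $\mathcal G$. □

Almost every model is faithful, since each of the finitely many $\mathcal G'$ with $I(\mathcal G')\not\subseteq I(\mathcal G)$ excludes only zeros of a nonzero polynomial. Almost every model is also CI-faithful (Meek, 1995). Two faithful models with the same $P$ have equivalent diagrams.

**Definition 3 (Graph-Free Identification)** The effect is *graph-free identifiable* (GF ID) in $\mathcal G$ if each faithful model of $\mathcal G$ agrees on $P(y\mid do(x))$ with every faithful model, of any diagram on $V$, that has the same observational distribution. Replacing "faithful" by "CI-faithful" defines *CI ID*. □

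We need two tools. Fix a nowhere-zero function $\psi$ on the states with $\sum_i\psi(i)=0$, and put $\chi_A(v)=\prod_{a\in A}\psi(v_a)$. Both lemmas adapt the tangent-space construction of Evans (2018).

**Lemma 1 (Perturbation)** Take a model with finite latent state spaces and a connected set $S$ whose kernels are positive. Let $h=\prod_{w\in\mathrm{fam}(S)}h_w(v_w)$, where $h_w$ sums to zero for each $w\in\mathrm{sink}(S)$. Let $\xi$ be a function of the latent variables read by one vertex of $S$. For all small $|\delta|$, the kernels of $S$ can be changed by $O(|\delta|^{1/|S|})$, keeping the diagram, so that $Q[B]$ changes by
$$\delta\,h\;\mathbb E\Big[\xi\prod_{w\in B\setminus S}\kappa_w\Big]$$
if $B\supseteq S$, and is unchanged otherwise. □

**Proof** Put independent uniform signs on the edges of a bidirected spanning tree of $S$. Let $\sigma_w$ be the product of the signs at $w$.

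Start with $e_w=h_w(v_w)$ for the sinks and $e_w=\psi(v_w)$ for the other vertices of $S$. For each $z\in\mathrm{pa}(S)$, choose one child $w\in S$. Multiply $e_w$ by $h_z(v_z)$ if $z\notin S$, and by $h_z(v_z)/\psi(v_z)$ if $z\in S$. Then $\prod e_w=h$. Each $e_w$ depends only on $w$ and its parents, and sums to zero over $v_w$.

Add $\delta_w\sigma_we_w$ to $\kappa_w$, with the extra factor $\xi$ at the vertex that reads it. Here $|\delta_w|=|\delta|^{1/|S|}$ and $\prod\delta_w=\delta$. Now expand $Q[B]$. For a nonempty proper subset $J$ of $S$, some tree edge has exactly one end in $J$, so $\mathbb E\prod_{w\in J}\sigma_w=0$. Only the empty product and the product over all of $S$ survive. ■

**Lemma 2 (Invariance)** Equivalent diagrams have the same parameterizing sets. □

**Proof** Let $A\in\mathcal A(\mathcal G)$. Applied to uniform kernels, Lem. 1 gives a model of $\mathcal G$ with $P=\ell^{-n}(1+\delta\chi_A)>0$ for some $\delta\ne0$. This $P$ satisfies $I(\mathcal G')$.

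Let $a$ be the last vertex of $A$ in a topological order of $\mathcal G'$. Starting from $S=V$, apply two operations in $\mathcal G'$ until neither changes $S$: remove a sink outside $A$, or pass to the C-component of $a$ in $\mathcal G'[S]$.

At every stage, the expression for $Q[S]$ from Prop. 1 evaluates to $\ell^{-|S|}(1+\delta\chi_A)$. This is clear for the first operation. For the second, the factor of $a$ in Prop. 1(c) is $(1+\delta\chi_A)/\ell$, and all other factors are $1/\ell$.

At the end, $S$ is connected and $\mathrm{sink}'(S)\subseteq A$. By transfer of Prop. 1(a), $A\subseteq\mathrm{fam}'(S)$. Hence $A\in\mathcal A(\mathcal G')$. ■

### 3.1 Exposed Treatments (Lower Bound)

**Definition 4 (Exposed Treatment)** Put $F=\mathrm{fam}(C)$ and $H=\mathrm{sink}(C)$. For the C-components $S_j$ of $\mathcal G[V\setminus X]$, let
$$d_j=|F\setminus(\mathrm{fam}(S_j)\cup\{X\})|.$$
We call $X$ *exposed* if it has no child in $C$ and $\sum_j2^{-d_j}<2^{-|H|}$. □

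**Example 1 (Front-door)** Take $X\to M\to Y$ and $X\leftrightarrow Y$, and add four parents of $X$ with no other edges. The sum is $7/32<1/4$, so $X$ is exposed, although no back-door set exists. □

**Theorem 1 (Exposed Treatments)** If $X$ is exposed, its effect is graph-free identifiable. □

**Proof** Let $\mathcal G'$ be equivalent to $\mathcal G$. By Lem. 2, they have a common family $\mathcal A$ of parameterizing sets. Put $T_j=F\cap(\mathrm{fam}(S_j)\cup\{X\})$, a proper subset of $F$. In $\mathcal G$, the vertex $X$ is a sink of every connected set containing it. A witness of a set avoiding $X$ must therefore lie in some $S_j$, which gives
$$A\in\mathcal A,\ X\notin A\quad\Longrightarrow\quad A\cap F\subseteq T_j\text{ for some }j. \tag{2}$$
In particular, no such $A$ contains $F\setminus X$.

*Step 1: Eq. 1 applies in $\mathcal G'$.* Let $C'$ be the C-component of $X$ in $\mathcal G'$, and put $F'=\mathrm{fam}'(C')$. The set $F$ has a witness in $\mathcal G'$. That witness has $X$ as a sink, since otherwise it would also witness $F\setminus X$. Hence $F\subseteq F'$.

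If $X$ had a child in $C'$, then $C'$ would witness $F'\setminus X$, contradicting Eq. 2. So Eq. 1 applies in $\mathcal G'$, with a function $g'$ in place of $g$.

A witness of $F'$ in $\mathcal G$ must contain $X$, since no $\mathrm{fam}(S_j)$ contains $F$. It therefore lies in $C$, and $F'=F$.

*Step 2: the ratio $r=g'/g$ has few degrees of freedom.* Take any model of $\mathcal G$ with $P>0$. By transfer, $r$ depends only on $v_F$, and
$$r=\prod_jQ[S_j]\Big/\prod_iQ'[S_i'].$$
Here $S'_i$ are the C-components of $\mathcal G'[V\setminus X]$, and $Q'[S_i']$ is the expression given by Prop. 1 in $\mathcal G'$. It depends only on the variables in $\mathrm{fam}'(S_i')$. Applying Eq. 2 to $\mathrm{fam}'(S_i')\setminus X$ shows that $F\cap\mathrm{fam}'(S_i')$ lies in some $T_j$.

Fix the variables outside $F$ at arbitrary values. We see that $\ln r$ belongs to the space $\mathcal L$ spanned by functions of a single $v_{T_j}$. Since every $d_j>|H|$,
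$$\dim\mathcal L\le\sum_j\ell^{|F|-d_j}\le\ell^{|F\setminus H|}\sum_j2^{|H|-d_j}<\ell^{|F\setminus H|}. \tag{3}$$

*Step 3: $g=g'$.* Suppose they differ in some model of $\mathcal G$ with $P>0$. Permuting the states of the variables preserves the set of models and commutes with both formulas. Hence $g(v)-g'(v)$ is a nonzero rational function on $\Theta(\mathcal G)$ for *every* $v$. Choose an interior point at which none of these functions vanishes. Because
$$\sum_{v_X}g=\sum_{v_X}g\,r=1, \tag{4}$$
the function $r$ is then nonconstant in $v_X$ for every value of the other variables.

Extend each configuration $f$ of $F\setminus H$ to a configuration $v^f$ of $F\setminus X$. Choose a function $a_f$ with
$$\sum_xa_f(x)=0,\qquad\sum_xa_f(x)\,r(x,v^f)\ne0,$$
and put $h_f=a_f(v_X)\,\chi_{H\setminus X}\,\mathbb 1(v_{F\setminus H}=f)$.

Let $t=(t_f)$ be a real vector. Apply Lem. 1 once for each $f$, with $S=C$ and $\xi=1$. For small $|\delta|$, we obtain a model of $\mathcal G$ with
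$$P_\delta=P+\delta\,Q[V\setminus C]\sum_ft_fh_f$$
and with $Q[V\setminus X]$ unchanged. By Eq. 1,
$$g_\delta=g+\delta\sum_ft_fh_f\big/Q[C\setminus X].$$

The derivative of $\ln r_\delta$ at $\delta=0$ is linear in $t$ and lies in $\mathcal L$. By Eq. 3, it vanishes for some $t\neq0$. For this $t$, differentiate Eq. 4 at $v^f$. Since $Q[C\setminus X]$ does not depend on $v_X$ and $\psi$ is nowhere zero, we get
$$t_f\sum_xa_f(x)\,r(x,v^f)=0.$$
Thus every $t_f$ is zero, a contradiction.

Finally, two faithful models with the same $P$ have equivalent diagrams. Their interventional distributions are $P/g$ and $P/g'$, which are equal. ■

### 3.2 Masked Treatments (Upper Bound)

A hedge gives two models that disagree on the effect, but those models need not be faithful. We need disagreement at almost every model.

**Lemma 3 (Generic Non-identification)** Let $\mathcal G'$ contain all edges of $\mathcal G$. Suppose that, in $\mathcal G'$, a set $S\subseteq V\setminus\{X,Y\}$ is connected and contains both a child and a bidirected neighbor of $X$. Suppose also the *path condition*: each $s\in S$ has a directed path to $Y$ in $\mathcal G$ that meets $S\cup\{X\}$ only at $s$. Then, for almost every model of $\mathcal G$, some model of $\mathcal G'$ has the same $P$ and a different effect. □

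**Proof** We may assume that all kernels are positive. Put a new latent variable $\xi\sim\mathrm{Bernoulli}(\eta)$, with $\eta>0$ small, on a bidirected edge from $X$ to $S$. If $\xi=1$, set $X=1$. Otherwise use the kernel $(\kappa_X-\eta\mathbb 1(v_X=1))/(1-\eta)$. No C-factor changes.

Apply Lem. 1 in $\mathcal G'$ with this $\xi$ and $h=\mathbb 1(v_X=0)\chi_S$. The distribution $P$ is unchanged, because $\xi=1$ forces $X=1$. However, $P(Y=1\mid do(X=0))$ changes by
$$\delta\eta\sum_{v_S}\chi_S(v_S)\,P(Y=1\mid do(X=0,v_S)).$$

The sum is a polynomial on $\Theta(\mathcal G)$, so it suffices to find one point where it is nonzero. Let each vertex outside $S$ on the chosen paths equal $1$ if all its immediate predecessors on these paths equal $1$, and $0$ otherwise. The sum is then $\psi(1)^{|S|}\ne0$. ■

With $\mathcal G'=\mathcal G$, the lemma rules out ID, GF ID and CI ID simultaneously.

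**Definition 5 (Masked Treatment)** A vertex $w$ *masks* $X$ if some connected set $S$, disjoint from $C$, has $\mathrm{sink}(S)=\{w\}$ and $\mathrm{fam}(C)\subseteq\mathrm{pa}(S)$. □

**Theorem 2 (Masked Treatments)** If $w$ masks $X$, then adding the edges $X\to w$ and $X\leftrightarrow w$ gives a diagram $\mathcal G'$ equivalent to $\mathcal G$. If moreover $w$ is a proper ancestor of $Y$, the effect is neither GF ID nor CI ID. □

**Proof** Every vertex of $S$ is an ancestor of $w$, and hence so is $X$. Thus $\mathcal G'$ is acyclic.

Let $S'$ witness a set $A$ in $\mathcal G'$. If $w\notin S'$, it also witnesses $A$ in $\mathcal G$. Otherwise put $S''=(S'\setminus C)\cup S$. This set has three properties in $\mathcal G$.

- It is connected, because $X\leftrightarrow w$ is the only bidirected edge of $\mathcal G'$ leaving $C$.
- Its family contains $\mathrm{fam}(C)$, and hence contains $\mathrm{fam}'(S')$.
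- Each of its sinks lies in $S'\setminus C$ and outside $\mathrm{pa}(S)\supseteq\mathrm{fam}(C)$. Such a vertex differs from $X$ and has no child in $C$ or in $S'\setminus C$. It therefore belongs to $\mathrm{sink}'(S')$.

So $S''$ witnesses $A$ in $\mathcal G$. Adding edges cannot remove parameterizing sets, so $\mathcal A(\mathcal G')=\mathcal A(\mathcal G)$. By Prop. 3, the prime ideals $I(\mathcal G')\subseteq I(\mathcal G)$ have the same dimension, and are therefore equal. Conditional independences are equality constraints, so the two diagrams also have the same d-separations.

Now apply Lem. 3 to the set $\{w\}$. For almost every model of $\mathcal G$, the resulting model of $\mathcal G'$ is both faithful and CI-faithful. ■

### 3.3 Using Conditional Independences Alone

The next lemma uses the familiar ideas of inducing paths and visible edges (Zhang, 2008). Number the vertices in a topological order of $\mathcal G$, with $X<Y$.

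**Lemma 4 (CI Identification)**

(a) Suppose $C\subseteq\mathrm{an}(w)$ for some $w\in C\setminus X$, and $C\setminus X$ avoids $Y$ and satisfies the path condition. Then the effect is not CI ID.

(b) Suppose $X=\max C$, and $X$ has a parent later than every vertex of $C\setminus X$. Suppose also that no C-component other than $C$ has all of $\mathrm{pa}(X)$ in its family. Then the effect is CI ID. □

**Proof** (a) Add the edge $X\to w$. This changes neither the ancestral sets nor $\mathrm{fam}(C)$, and every ancestral set containing $w$ contains $C$. By Prop. 2, the d-separations are unchanged. Apply Lem. 3 to a bidirected path from $X$ to $w$, with $X$ removed.

(b) Prop. 2 gives the following fact in $\mathcal G$:

(∗) If $z<a$ and $z$ is outside the family of the C-component of $a$, then $[a]\setminus\{z,a\}$ d-separates $z$ and $a$.

Let $\bar z$ be the last parent of $X$, and put $B=[\bar z]$, so that $\mathrm{fam}(C)\setminus X\subseteq B$. It suffices to show that $B$ is a back-door set in every $\mathcal G'$ with the same d-separations as $\mathcal G$.

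Since $\bar z\notin C$, fact (∗) gives a parent $z$ of $X$ separated from $\bar z$ by $B\setminus\{z,\bar z\}$. If $X\in\mathrm{an}'(B)$, then by Prop. 2 this separation survives conditioning on $X$. The path $z\to X\leftarrow\bar z$ in $\mathcal G$ shows that it does not. So $B$ contains no descendant of $X$ in $\mathcal G'$.

Suppose $\mathcal G'$ has a back-door path from $X$ to $Y$ that is open given $B$. Let $a$ be its first vertex after $X$ outside $B$. The vertices in between are colliders. Hence $a\in\mathrm{fam}'(S_1)$ for a set $S_1$, connected in $\mathcal G'$, with $X\in S_1\subseteq B\cup\{X,a\}$. If $a<X$, this contradicts (∗) for the pair $a,X$, by Prop. 2.

If $a>X$, choose $z\in\mathrm{pa}(X)$ to which (∗) applies with $a$. No set separates $z$ from $X$. Hence both lie in $\mathrm{fam}'(S_2)$ for a connected $S_2\subseteq\mathrm{an}'(\{z,X\})$. Since $X$ has no child in this ancestral set, $X\in S_2$. Then $S_1\cup S_2$ is a connected subset of $\mathrm{an}'([a])$ whose family contains $z$ and $a$. This again contradicts (∗). ■

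## 4. Probabilities of Graph-Free Identification

We use the model of Plečko et al. (2025). For each $i<j$, the edge $i\to j$ is present with probability $p$ and the edge $i\leftrightarrow j$ with probability $q$, all independently. The outcome is $Y=n$, and $X$ is independent and uniform on $[n-1]$. We assume
$$nq\to c\in(0,\infty),\qquad p\to p_0\in[0,1),\qquad np/\ln n\to\infty,\qquad(c,p_0)\ne(1,0). \tag{5}$$
Put $R=e^{c-1}/c$, and define
$$\pi_k=\frac{e^{-ck}(ck)^{k-1}}{k!},\qquad\varphi(x)=\sum_{k\ge1}\pi_kx^{k-1},\qquad J(t)=\int_0^t\varphi\big(t-p_0(t-x)\big)\,dx.$$
The *horizon* is
$$t_*=\begin{cases}0&\text{if }c<1\text{ and }ce^{1-c}\le1-p_0,\\ \big(1-(1-p_0)R\big)/p_0&\text{if }c<1\text{ and }ce^{1-c}>1-p_0,\\ 1&\text{if }c\ge1.\end{cases}$$

**Theorem 3 (Probability of Graph-Free Identification)** Under Eq. 5,
$$\mathbb P(\text{ID})\to J(1),\qquad\mathbb P(\text{GF ID})\to J(1)-J(t_*),\qquad\mathbb P(\text{CI ID})\to\int_{t_*}^1\varphi(x)\,dx.$$
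More precisely, outside an event of probability $o(1)$:

(a) GF ID holds if and only if ID holds and $\max C>t_*n$.

(b) CI ID holds if and only if $X=\max C>t_*n$. □

### 4.1 Two Random Graph Estimates

We write "whp" for "with probability tending to one".

**Lemma 5 (Reachability)** Let $B\subseteq V$ be independent of the directed edges, with $|B|p/\ln n\to\infty$. Let $B^*$ be the set of ancestors of $\max B$ in $\mathcal G[B]$. Then whp every vertex before $\min B$ has a child in $B^*$. □

**Proof** Expose the outgoing edges within $B$ from last to first. While exactly $j$ ancestors have been found, the expected number of non-ancestors passed is at most
$$\frac{(1-p)^j}{1-(1-p)^j}\le\frac1{jp}.$$
Thus $\mathbb E|B\setminus B^*|\le(1+\ln n)/p$. By Markov's inequality and a union bound, the failure probability is at most $2(1+\ln n)/(p|B|)+ne^{-p|B|/2}$. ■

**Lemma 6 (Heavy Components)** Let $c\le1$, $\rho\in(0,1)$, $\alpha>0$ and $s=1+(R-1)/\rho$. In an Erdős–Rényi graph with $(1+o(1))n$ vertices and edge probability $q$, mark a fixed set of $(\rho+o(1))n$ vertices.

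(a) If $c<1$ and $\alpha\ln s>1$, then whp every component has fewer than $\alpha\ln n$ marked vertices.

(b) If $\alpha\ln s<1$, then for some $k=O(\ln n)$ the number of $k$-vertex components with exactly $\lceil\alpha\ln n\rceil$ marked vertices tends to infinity in probability. □

**Proof** We use the tree count of Erdős and Rényi (1960). For $k=O(\ln n)$, let $N$ count the tree components with $k$ vertices, $a$ of them marked. Put $\beta=\rho s/R$, so that $1-\beta=(1-\rho)/R$. Cayley's and Stirling's formulas give
$$\mathbb EN=n^{1+o(1)}R^{-k}\binom ka\rho^a(1-\rho)^{k-a}=n^{1+o(1)}s^{-a}\,\mathbb P(\mathrm{Bin}(k,\beta)=a).$$
Every component has a spanning tree, so the same expression bounds the expected number of all such components.

For (a), whp all components have $O(\ln n)$ vertices. Sum the bound over $k$ and over $a\ge\alpha\ln n$.

For (b), take $a=\lceil\alpha\ln n\rceil$ and $k=\lfloor a/\beta\rfloor$. The binomial probability is $n^{-o(1)}$, so $\mathbb EN\to\infty$. Distinct components are disjoint, which gives
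$$\mathbb EN(N-1)\le(1-q)^{-k^2}(\mathbb EN)^2=(1+o(1))(\mathbb EN)^2.$$
Chebyshev's inequality finishes the proof. ■

### 4.2 Computing the Limits

**Proof [Thm. 3]** Put $b=\lceil\sqrt{n\ln n/p}\,\rceil$ and $m=n-2b$. Then $b=o(n)$ and $bp/\ln n\to\infty$. Apply Lem. 5 to $(n-b,n]$. Since $X\le m$ whp, the path condition whp holds for every $S\subseteq[n-b]\setminus X$.

*Step 1: reduction to bounded $C$.* We use classical facts about random graphs (Erdős and Rényi, 1960). For each $k$, $\mathbb P(|C|=k)\to\pi_k$. If $c\le1$, then $\sum\pi_k=1$. If $c>1$, the bidirected graph on $[m]$ whp has a giant component $\Gamma$ with $(1-\sum\pi_k+o(1))n$ vertices.

Given $X\in\Gamma$, the rank of $X$ in $\Gamma$ is uniform. So whp at least $b$ vertices of $\Gamma$ follow $X$, and one of them is its child. Apply Lem. 3, with $\mathcal G'=\mathcal G$, to a bidirected path in $\Gamma$ from $X$ to that child, with $X$ removed. All three kinds of identification fail.

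The probability that $|C|>K$ and $X$ is not in such a giant becomes arbitrarily small for large fixed $K$. It therefore suffices to treat the event $|C|=k$ for each fixed $k$.

On this event, given $X$, the set $C\setminus X$ is uniformly distributed. So whp $C\subseteq(b,m]$ and its vertices are more than $b$ apart. Let $E$ be the event that $X$ has no child in $C$. If $E$ holds, Eq. 1 gives ID. If it fails, Lem. 3 again rules out all three kinds of identification.

If $w=\max C\neq X$, then Lem. 5 for $(w-b,w]$ gives $C\subseteq\mathrm{an}(w)$ whp. By Lem. 4(a), CI ID fails.

*Step 2: components that pass the horizon.* Suppose $t_*<1$, so that $c<1$. Fix a small $\varepsilon>0$ and put $t=t_*+\varepsilon$. Assume $X>\varepsilon n$ and $u=\max C>(t+\varepsilon)n$.

Mark the vertices of $(tn,n]$. Since $t>t_*$,
$$s=1+\frac{R-1}{1-t}>\frac1{1-p_0}.$$
Choose $\alpha$ with $\alpha\ln s>1>\alpha\ln\frac1{1-p_0}$. By Lem. 6(a), whp every C-component has fewer than $\alpha\ln n$ marked vertices.

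Put $\lambda=np(1-p)^{\alpha\ln n}$. If $p\le1/\ln n$, then $\lambda\ge e^{-2\alpha}np$. Otherwise $\lambda\ge n^\gamma/\ln n$ for a fixed $\gamma>0$. Hence $\lambda/\ln n\to\infty$.

Condition on $X$ and the bidirected edges, and let $S_j$ be a C-component of $\mathcal G[V\setminus X]$.

- If $S_j\cap C=\emptyset$, consider the vertices $z\in(tn,(t+\varepsilon)n]$ outside $S_j\cup\{X\}$. Count those that are parents of $u$ and have no child in $S_j$. Only marked vertices of $S_j$ can follow $z$.
- If $S_j\subseteq C$, consider the vertices $z\le\varepsilon n$ outside $C$. Count those that are parents of $X$ and have no child in $S_j$.

In either case there are at least $\varepsilon n/2$ candidates. They are counted independently, each with probability at least $\lambda/n$, and every counted vertex contributes to $d_j$. By the Chernoff bound and a union bound, whp $d_j\ge\varepsilon\lambda/4$ for all $j$. Then
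$$\sum_j2^{-d_j}\le n\,2^{-\varepsilon\lambda/4}<2^{-k}.$$
On $E$, the treatment is exposed, and Thm. 1 gives GF ID.

If $X=u$, the vertices counted in the first case are parents of $X$. Also, whp $X$ has a parent among the $b$ preceding vertices. Hence Lem. 4(b) gives CI ID.

*Step 3: components that end before the horizon.* Fix $0<t<t_*$ and assume $\max C\le tn$. We show that whp there is a connected $S\subseteq[n-b]$ with a single sink $w$ such that every vertex up to $tn$ lies in $\mathrm{pa}(S)$. Then $w>tn$, so $S$ is disjoint from $C$ and $w$ masks $X$. Thm. 2 then rules out GF ID and CI ID.

First let $c\le1$. Then $p_0>0$, since $t_*>0$ and $(c,p_0)\ne(1,0)$. In the bidirected graph on $[m]$, mark $(tn,m]$. Now $s<1/(1-p_0)$, so we may choose $\alpha$ with
$$\alpha\ln s<1<\alpha\ln\frac1{1-p_0}.$$
For any fixed $M$, Lem. 6(b) whp supplies $M$ components with at least $\alpha\ln n$ marked vertices each. For each such component $S$, the probability that some vertex up to $tn$ has no child in $S$ is at most $n(1-p)^{\alpha\ln n}=o(1)$. Each has a single sink, independently of the others, with probability at least
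$$\prod_{i\ge1}\big(1-(1-p)^i\big).$$
This product is bounded away from zero. Letting $M\to\infty$ proves the claim.

Now let $c>1$. Let $L$ be the set of vertices in $(m,n-b]$ with a bidirected neighbor in $\Gamma$. Whp $|L|=\Omega(b)$. The set $S=\Gamma\cup L^*$ is connected. By Lem. 5, whp $[m]\subseteq\mathrm{pa}(S)$, and its only sink is $\max L$.

*Step 4: summation.* Steps 2 and 3 omit the cases in which $X/n$ is near $0$ or $\max C/n$ is near $t_*$. For fixed $k$, these have arbitrarily small limiting probability. This proves (a) and (b).

Finally, let $X/n\to x$. For $t\ge x$, a uniformly placed vertex is at most $tn$ and is not a child of $X$ with limiting probability $t-p_0(t-x)$. Hence
$$\mathbb P(|C|=k,\ E,\ \max C\le tn)\to\pi_k\int_0^t\big(t-p_0(t-x)\big)^{k-1}dx,$$
$$\mathbb P(|C|=k,\ X=\max C>tn)\to\pi_k\int_t^1x^{k-1}dx.$$
Summing over $k$ gives the three limits. ■

**Corollary 1 (Three Phases)** Under Eq. 5, the coverage $\mathbb P(\text{GF ID})/\mathbb P(\text{ID})$ tends to

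- one, if $c<1$ and $ce^{1-c}\le1-p_0$;
- $1-J(t_*)/J(1)\in(0,1)$, if $c<1$ and $ce^{1-c}>1-p_0$;
- zero, if $c\ge1$.

For $c<1$, the limit for CI ID is strictly smaller than the limit for GF ID. In that range, outside an event of probability $o(1)$, an effect is CI ID exactly when it is GF ID and has a back-door set. □

**Proof** The function $J$ is strictly increasing, $J(0)=0$, and $t_*<1$ whenever $c<1$. This gives the three cases. The strict inequality holds because, with positive limiting probability, $C=\{X,w\}$ where $w>\max(X,t_*n)$ is not a child of $X$.

For the last claim, it suffices to show that whp a back-door set exists exactly when $X=\max C$. If $X=\max C$, then $[X-1]$ is one: an open back-door path would first leave $[X]$ at a vertex of $\mathrm{fam}(C)$, which is impossible.

Otherwise, whp $w=\max C$ is a proper descendant of $X$, and $C\setminus X$ satisfies the path condition. Delete the edges out of $X$. The undirected graph of Prop. 2 still joins $X$ directly to $w$, and joins $w$ to $Y$ through descendants of $X$ in $\mathcal G$. No set of non-descendants separates $X$ from $Y$. ■

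| $p_0$ | $c$ | ID | GF ID | CI ID |
|---|---|---|---|---|
| 1/2 | 0.2 | 0.945 | 0.945 | 0.900 |
| 1/2 | 0.3 | 0.913 | 0.641 | 0.584 |
| 1/2 | 0.5 | 0.839 | 0.238 | 0.195 |
| 0 | 0.9 | 1 | 1 | 0.550 |
| 0 | 1.1 | 0.824 | 0 | 0 |

*Table 1: Limiting probabilities from Thm. 3.*

### 4.3 Knowing the Sampling Model

Def. 3 allows competing diagrams that are very unlikely under the sampling model. For $c>1$, the obstruction remains even if unlikely competitors may be ignored.

A *rule* receives $n,p,q,X,Y$, the causal order and the ideal $I(\mathcal G)$. It either abstains or *accepts*, declaring the effect identifiable.

**Theorem 4 (Average-Case Impossibility)** Assume Eq. 5 with $c>1$. If a sequence of rules satisfies $\mathbb P(\text{accept and not ID})\to0$, then $\mathbb P(\text{accept})\to0$. □

**Proof** Fix $K$ and a small $\varepsilon>0$ with $c(1-\varepsilon)>1$. Let $\Gamma$ be the giant bidirected component on the first $(1-\varepsilon)n$ vertices. Let $L$ consist of its bidirected neighbors in $((1-\varepsilon)n,n-b]$. Whp $|L|\ge4\delta n$ for a constant $\delta=\delta(c,\varepsilon)>0$.

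Call $(\mathcal G,X)$ *good* if $|C|\le K$ and there are at least $\delta n$ new edges $X\leftrightarrow w$ whose individual addition gives an equivalent diagram in which ID fails. We claim that whp the conditions $|C|\le K$ and $\max C\le(1-2\varepsilon)n$ imply that the instance is good.

For $w$ in the later half of $L$, the conclusion of Lem. 5 for $L\cap[w]$ fails with probability $o(1)$, uniformly in $w$. By Markov's inequality, whp it holds for at least $\delta n$ such vertices. Each of them masks $X$, through the set $\Gamma\cup(L\cap[w])^*$. Adding only $X\leftrightarrow w$ gives a diagram between the two equivalent diagrams of Thm. 2, so it preserves the ideal.

By symmetry, whp $\Gamma$ has $\Omega(n)$ vertices beyond $(1-2\varepsilon)n$, and hence contains a child of $X$. Lem. 3 for $\Gamma\cup\{w\}$ shows that ID fails in the enlarged diagram. This proves the claim.

Adding such an edge leaves the rule's decision unchanged and multiplies the probability of the diagram by $q/(1-q)$. Each enlarged diagram has at most $K$ bidirected edges at $X$, so it arises from at most $K$ good instances. Therefore
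$$\mathbb P(\text{accept and not ID})\ge\frac{\delta nq}{K}\,\mathbb P(\text{accept and good}),$$
and the last probability tends to zero. By Step 1 of Thm. 3, $\limsup\mathbb P(\text{ID and not good})$ becomes arbitrarily small when we take $K$ large and then $\varepsilon$ small. ■

## 5. Further Models

Plečko et al. (2025) also consider a uniformly random labeled DAG. Split it into layers by repeatedly removing all sources. Number the vertices layer by layer, breaking ties by the original labels. Choose $X$, $Y$ and the bidirected edges as before.

**Theorem 5 (Uniform DAGs)** If $nq\to c\in(0,\infty)$, then Thms. 3 and 4 and Cor. 1 hold for the uniform DAG with $p_0=1/2$. □

**Proof** We use two results of Schmid and Sly (2022), as stated by Jahn et al. (2025). Given the layers and the edges between consecutive layers, the edges between nonconsecutive layers are independent with probability $1/2$. For large $n$ and $j\ge5$, a given layer has at least $j$ vertices with probability at most $2^{2-j^2/4}$.

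Thus whp all layers have fewer than $(\ln n)/2$ vertices. Call a pair *short* if its numbers differ by at most $\ln n$. Condition on the layers and on the status of all short pairs. The other pairs are then independent edges with probability $1/2$. We check each use of the directed edges in Sec. 4.

- Lem. 5 is used only with $|B|=\Omega(\sqrt n)$. Whp $\max B$ has at least $|B|/3$ parents in $B$, and every vertex before $B$ has a child among them.
- In Step 2, all C-components whp have $O(\ln n)$ vertices. Discard the $O(\ln^2n)$ candidates that form a short pair with a vertex of $S_j\cup C$.
- In Step 3, choose the $M$ components uniformly among those counted in Lem. 6(b). By symmetry, each is a uniform set with the prescribed numbers of marked and unmarked vertices, so whp it contains no short pair. The single-sink calculation is unchanged. Each vertex up to $tn$ forms a short pair with at most one marked vertex of the component, so the covering bound loses at most a factor of two.
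- Whp $C$ contains no short pair. When seeking a parent or child of $X$ among at least $b$ candidates, discard those that form a short pair with $X$.

The remaining arguments are unchanged. ■

For uniform DAGs, the first threshold is therefore the root $c\approx0.232$ of $ce^{1-c}=1/2$.

## 6. Discussion & Conclusion

**On the Need for a Diagram.** Below the first threshold, faithfulness can replace the diagram for almost every identifiable effect. Above $c=1$ it almost never can. When $p\to0$ within Eq. 5, the two thresholds merge. The limiting probability of graph-free identification then jumps from one to zero at $c=1$, while that of ordinary identification is continuous. Knowing the causal order does not remove the obstruction, because the competitor in Thm. 2 respects that order.

**On Techniques Beyond the Back-door.** In this model, conditional independences asymptotically certify only back-door effects. Verma constraints make the other effects accessible. For $p_0=0$ and $c=0.9$, they raise the limiting probability from $0.55$ to $1$.

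**On What Remains Open.** If $np\le(1-\varepsilon)\ln n$, the expected number of ancestors of $Y$ is at most $(1+p)^n=o(n)$, so a random treatment whp has no effect. We have not treated the window $np=\Theta(\ln n)$, the critical point $(c,p_0)=(1,0)$, or the scale-free and variable-hiding models of Plečko et al. (2025). It also remains to determine how many samples are needed to exploit the constraints in the first phase.
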